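# Analyticity in the Learning Rate Gives a Short Proof of Convergence Beyond the NTK Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Wang and Gu (2025) shows that gradient descent (GD) on an analytic residual network contracts the loss at every step until the gradient is small. The contraction factor is governed by the lower frame bound of the network Jacobian, and the difficulty is to keep this bound positive along the whole trajectory. In this paper, we give a short, self-contained proof. The $k$th iterate is an analytic function of the learning rate and equals the initialization when the learning rate is zero. Full rank at the initialization therefore passes to every iterate, for all but countably many learning rates. The same observation, applied to the scale of the residual branches, gives full rank at the initialization. No transversality theory is needed, and no null set is pulled back through a layer or a GD step. We keep the original radius, smoothness constant and range of learning rates.

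## 1 Introduction

Convergence proofs in the neural tangent kernel (NTK) regime keep the Jacobian of a network at full rank by keeping the weights close to their initial values. Wang and Gu (2025, Theorem 2) allow the weights to move far, and use genericity instead. Their proof shows, by parametric transversality and the preimage theorem, that the residual layers and the GD map are nonsingular almost everywhere. It then pulls exceptional null sets back through every layer and every iteration.

In this paper, we show that the nonsingularity of these maps is not needed. Let $D(\theta)$ be the Gram determinant of the network Jacobian, and let $\theta^k(\eta)$ be the $k$th iterate with learning rate $\eta$. Then

$$\eta\longmapsto D(\theta^k(\eta))\quad\text{is analytic on }\mathbb R\text{ and equals }D(\theta^0)\text{ at }\eta=0 .$$

If $D(\theta^0)\neq0$, this function has only isolated zeros. Our contributions are as follows.

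- We prove the convergence theorem (Theorem 1) from calculus, Fubini's theorem and one standard fact about zeros of analytic functions. The whole proof is in Appendix A.
- We recover the two companion statements of Wang and Gu: decay over a finite horizon without dissipativity (Corollary 1), and the effect of nearby data points (Corollary 2).
- We show that the learning rate can be fixed in advance, and that the rescaling of blocks in the original theorem is unnecessary when all blocks are globally analytic (Proposition 1).

## 2 Related work

**Convergence of Neural Networks.** The smallest eigenvalue of the tangent kernel controls the decay of the square loss (Jacot et al., 2018; Du et al., 2019; Liu et al., 2022). The theorem proved here, together with the notions of poly-smoothness and relaxed dissipativity, is due to Wang and Gu (2025). The closest later work is Wang (2026). It allows more general data and blocks, gains a factor 2 in the rate, and excludes only finitely many learning rates, still by way of the nonsingularity of the GD map. Remark 2 explains how our argument gives these refinements. Mu and Klabjan (2026) prove a different result, a stationarity rate for feedforward networks with adaptive steps.

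**Generic Nondegeneracy.** Deducing generic full rank from one witness and analyticity is a known device (Nguyen and Hein, 2017), which Wang and Gu also use. The usual way to make GD avoid a null set is to show that preimages of null sets under the GD map are null (Lee et al., 2016; Crăciun and Ghoshdastidar, 2025). Muşat and Boumal (2026) use analytic dependence on the step size to verify that property. Nearest in spirit to our argument is Razborov (2022, Appendix A), who views the iterates of a shallow ReLU network as piecewise polynomial functions of the labels. In contrast, we vary the learning rate along a whole trajectory, so that $\eta=0$ is a witness for every iterate at once.

**Potential Functions.** Potentials that combine a squared distance with the objective are classical (Bansal and Gupta, 2019). Ours repackages a telescoping estimate of Wang and Gu, and we claim no novelty for that step. The test vector in Corollary 2 is also standard; see, for example, Karhadkar et al. (2024).

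## 3 Preliminary

The symbol $\|\cdot\|$ stands for the Euclidean norm and the associated operator norms. The open ball with center $c$ and radius $r$ is $B_c(r)$. "Null" and "almost every" refer to Lebesgue measure, and "countable" includes finite.

### 3.1 Analytic functions

Sums, products, compositions and derivatives of real-analytic maps are real-analytic. We use the following fact (Krantz and Parks, 2002; Mityagin, 2015).

**Fact 1.** *Let $F$ be real-analytic and not identically zero on a connected open subset of $\mathbb R^n$. Then its zero set is null. If $n=1$, then $F$ has finitely many zeros in each compact subinterval, and hence countably many in all.*

### 3.2 Polynomial generalized smoothness

The letter $S$ always denotes a nonzero polynomial with positive coefficients. It is nondecreasing in each of its nonnegative arguments.

**Definition 1.** A map $\psi$ of a block variable $z=(z_1,\dots,z_n)$ is *poly-bounded* if $\|\psi(z)\|\le S(\|z_1\|,\dots,\|z_n\|)$ for some $S$. It is *poly-smooth* if it is $C^1$ and, for some $S$ and all $z,z'$,

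$$\|\nabla\psi(z)-\nabla\psi(z')\|\le S\big(\dots,\max\{\|z_i\|,\|z_i'\|\},\dots\big)\,\|z-z'\| .$$

Wherever a poly-smooth map is $C^2$, letting $z'\to z$ gives

$$\|\nabla^2\psi(z)\|\le S(\|z_1\|,\dots,\|z_n\|). \tag{1}$$

### 3.3 Local relaxed dissipativity

**Definition 2.** Let $\rho\in\mathbb R$ and $\epsilon\ge0$. A $C^1$ function $\mathcal L$ is *$(\theta^0,\theta^*,R,\rho,\epsilon)$-dissipative* if $\theta^*$ is a stationary point, $R>\|\theta^0-\theta^*\|$, and

$$\langle\nabla\mathcal L(\theta),\theta-\theta^*\rangle\ge-\rho\|\nabla\mathcal L(\theta)\|^2\quad\text{whenever }\theta\in B_{\theta^*}(R)\text{ and }\|\nabla\mathcal L(\theta)\|>\epsilon .$$

## 4 Theory

### 4.1 Networks and assumptions

The weights are $\theta=(\theta_0,\dots,\theta_L)\in\mathbb R^P$. Fix $\epsilon_\tau>0$, and put $\tau(u)=u/\sqrt{\|u\|^2+\epsilon_\tau^2}$ and $\bar\varphi_\ell(\theta_\ell;u)=\varphi_\ell(\theta_\ell;\tau(u))$, where $\varphi_\ell(\theta_\ell;\cdot):\mathbb R^d\to\mathbb R^d$. The network is

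$$u_0=x,\qquad u_{\ell+1}=u_\ell+\bar\varphi_\ell(\theta_\ell;u_\ell)\quad(0\le\ell<L),\qquad f(\theta;x)=\bar\varphi_L(\theta_L;u_L).$$

The loss and the GD iteration are

$$\mathcal L(\theta)=\frac1{2N}\sum_{i=1}^N\|f(\theta;x_i)-y_i\|^2,\qquad\theta^{k+1}=\theta^k-\eta\nabla\mathcal L(\theta^k).$$

We list the parts of the four assumptions of Wang and Gu that we need.

**Assumption 1 (Data).** The inputs $X=(x_1,\dots,x_N)$ have a joint density on $\Omega^N$, where $\Omega\subseteq\mathbb R^d$ is open. The labels $y_i\in\mathbb R^d$ are arbitrary random vectors, which may depend on $X$.

**Assumption 2 (Analyticity).** The blocks $\varphi_1,\dots,\varphi_L$ are analytic everywhere. The block $\bar\varphi_0$ is analytic for all $\theta_0$ and all $u$ in an open set $U\supseteq\Omega$.

**Assumption 3 (Growth).** Each $\varphi_\ell$ is poly-smooth in $(\theta_\ell,u)$, and $\varphi_\ell$ and $\nabla\varphi_\ell$ are poly-bounded.

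**Assumption 4 (Architecture).** There is an index $\bar\ell\in\{0,\dots,L-1\}$ with the following property. Write $\tilde f(\theta;z)$ for the network output when $u_{\bar\ell}=z$. For some $\hat\theta$, the matrix

$$A(z_1,\dots,z_N)=\begin{pmatrix}\nabla_{\theta_{\bar\ell}}\tilde f(\hat\theta;z_1)\\ \vdots\\ \nabla_{\theta_{\bar\ell}}\tilde f(\hat\theta;z_N)\end{pmatrix}$$

has rank $Nd$ at some tuple $(z_1,\dots,z_N)$.

Two conventions about the first block are implicit in the original proof. Its analyticity near $\Omega$ refers to the block as a function of the network input, that is, to $\bar\varphi_0$. Also, if $\bar\ell=0$, then $U$ is connected and contains the $z_i$; otherwise Assumption 4 would not constrain the network on $\Omega$.

**Scale adjustment.** The original theorem permits an arbitrarily small rescaling of the residual branches. For us, the network *at scale $t$* is obtained by multiplying $\varphi_0,\dots,\varphi_{\bar\ell-1}$ by $t\in\mathbb R$. This preserves all four assumptions. Once $t$ is fixed, $f$ and $\mathcal L$ refer to this network.

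**Frame bound.** Let $J\in\mathbb R^{Nd\times P}$ be the stack of the Jacobians $\nabla_\theta f(\theta;x_i)$, and put

$$\mu(\theta)=\lambda_{\min}(JJ^\top)=\min_{\|v\|=1}\|J^\top v\|^2,\qquad D=\det(JJ^\top).$$

Thus $\mu(\theta^s)$ is the lower frame bound that Wang and Gu call $\mu_{\mathrm{low},s,X}$. We have $\mu>0$ exactly when $D\ne0$. The function $D=D(t,\theta,X)$ is analytic on $\mathbb R\times\mathbb R^P\times\Omega^N$.

**Lemma 1.** *Under Assumptions 2 and 3, for any fixed scale and data there is an $S$ such that*

$$\|\nabla^2\mathcal L(\theta)\|\le S(\|\theta_0\|,\dots,\|\theta_L\|)\qquad\text{for all }\theta. \tag{2}$$

From now on $S$ is any polynomial satisfying (2). By (1), every poly-smoothness polynomial of $\mathcal L$ qualifies, including the one used by Wang and Gu.

### 4.2 Optimization: convergence beyond the NTK regime

**Theorem 1.** *Let Assumptions 1–4 hold. Fix any scale $t$ outside a countable set that depends only on the blocks and on $\Omega$; in particular, $t$ can be arbitrarily close to $1$. For every $\theta^0$ outside a null set, the following statements hold with probability 1 over the data.*

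*(i) For all but countably many $\eta$, we have $\mu(\theta^s)>0$ for every $s\ge0$.*

*(ii) Let $0<\delta<2$, and suppose that $\mathcal L$ is $(\theta^0,\theta^*,R,\rho,\epsilon_{\mathcal L})$-dissipative with*

$$R=\sqrt{\|\theta^0-\theta^*\|^2+\frac{4\rho+2}{\delta}\mathcal L(\theta^0)} .$$

*Let $0<\eta\le\min\{(2-\delta)/\mathsf L,\,1\}$, where*

$$\mathsf L=S\Big(\dots,\ \|\theta_i^*\|+R+\sup_{\theta\in B_{\theta^*}(R)}\|\nabla_{\theta_i}\mathcal L(\theta)\|,\ \dots\Big),$$

*and let $K=\inf\{k:\|\nabla\mathcal L(\theta^k)\|\le\epsilon_{\mathcal L}\}$. If $\epsilon_{\mathcal L}>0$, then $K\le2\mathcal L(\theta^0)/(\delta\eta\epsilon_{\mathcal L}^2)$. If $\epsilon_{\mathcal L}=0$, then $\nabla\mathcal L(\theta^k)\to0$. In both cases, for all integers $1\le k\le K$,*

$$\mathcal L(\theta^k)\le\prod_{s=0}^{k-1}\left(1-\eta\Big(1-\frac{\eta\mathsf L}{2}\Big)\frac{2\mu(\theta^s)}{N}\right)\mathcal L(\theta^0), \tag{3}$$

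*and every factor in the product is nonnegative.*

This gives Theorem 2 of Wang and Gu. An interval with countably many points removed is dense and residual in that interval. Since the factors are nonnegative, (3) implies their bound, which has $\mu$ in place of $2\mu$.

The next two corollaries give the remaining parts of the complete version in their appendix (Theorem 5 there).

**Corollary 1 (Finite horizon).** *Let $C>0$, $0<\delta<2$ and $r=\sqrt{2C\mathcal L(\theta^0)/\delta}$. Suppose that $\eta>0$ and $\eta\mathsf L_1\le2-\delta$, where*

$$\mathsf L_1=S\Big(\dots,\ \|\theta_i^0\|+r+\eta\max_{\|\theta\|\le\|\theta^0\|+r}\|\nabla_{\theta_i}\mathcal L(\theta)\|,\ \dots\Big).$$

*Then (3) holds with $\mathsf L_1$ in place of $\mathsf L$ for all $k\le C/\eta$, without any dissipativity assumption.*

**Corollary 2 (Nearby inputs).** *Fix $x_i\in\Omega$ and a compact set $\Theta\subset\mathbb R^P$. There are $M>0$ and $0<r\le1$, depending only on $x_i$, $\Theta$, $\Omega$ and the network, such that for every $j\ne i$ with $h_{ij}=\|x_i-x_j\|\le r$,*

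$$\mu(\theta)\le Mh_{ij}^2\qquad\text{for all }\theta\in\Theta .$$

For $\Theta$ one can take any finite set of iterates, or the closure of $B_{\theta^*}(R)$, which contains all iterates up to time $K$. Since $h_{ij}^2\le h_{ij}$, the original linear bounds follow, both in the minimum distance $h_{\min}$ and in $(\sum_jh_{ij}^2)^{1/2}$ over a nonempty set of neighbors.

**Remark 1 (The stopping time).** Wang and Gu attach the condition $\|\nabla\mathcal L(\theta^k)\|>\epsilon_{\mathcal L}$ to their bound, and explain that the decay lasts until GD reaches the small-gradient region. Their induction uses the condition at every earlier step, and $k\le K$ expresses this. No proof can cover later exits from that region: Appendix B.3 gives a network satisfying all the hypotheses for which the bound then fails.

Part (ii) of Theorem 1 is deterministic. In part (i), the exceptional learning rates depend on $\theta^0$ and on the data, but the choices can also be made in other orders.

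**Proposition 1.** *Let Assumptions 1–4 hold, with $t$ as in Theorem 1.*

*(a) Give $\theta^0$ and the data any joint law under which $\mu(\theta^0)>0$ almost surely. For each $\eta\in(0,1]$ outside a nonrandom countable set, almost surely $\mu(\theta^s)>0$ for all $s$.*

*(b) For almost every $X$ and any labels, let $\theta^*$ be a stationary point. If $1/\eta$ is not an eigenvalue of $\nabla^2\mathcal L(\theta^*)$, then for almost every $\theta^0$ we have $\mu(\theta^s)>0$ for all $s$.*

*(c) If $\varphi_0$ is analytic everywhere, then Theorem 1 also holds for $t=1$.*

By Lemma 3 below, part (a) applies to a generic fixed $\theta^0$ with random data. It also applies to a Gaussian $\theta^0$ with either generic fixed data or independent random data.

**Remark 2 (The refinements of Wang, 2026).** Theorem 1 already has the factor 2, dependent inputs and arbitrary labels. Part (b) above excludes at most $P$ learning rates, with the null set of initializations depending on $\eta$ and the data. The proofs of Theorem 1 and of part (b) are unchanged if $\tau$ is replaced by the identity, which covers blocks without normalization.

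The table below outlines the proof and compares it with the original one.

| Step | Wang and Gu (2025) | This paper |
|---|---|---|
| Full rank at $\theta^0$ | Transversality, then null sets pulled back through each layer | Evaluate at $t=0$ (Lemma 3) |
| Full rank at every $\theta^k$ | Transversality, then null sets pulled back through each GD step | Evaluate at $\eta=0$ (Lemma 4) |
| Smoothness of the loss | Layerwise two-point estimates and a discrete Gronwall inequality | Chain rule (Lemma 1) |
| Bounded iterates | Telescoping sums | The same estimate, as one potential |

## 5 Discussion and conclusion

A residual layer $u+t\bar\varphi(u)$ and a gradient step $\theta-\eta\nabla\mathcal L(\theta)$ are both analytic deformations of the identity. This common feature accounts for all the genericity in the theorem. As in the original result, the positivity of $\mu(\theta^s)$ is qualitative and does not give a uniform linear rate. The sampling and approximation theorems of Wang and Gu are separate results and are not treated here.

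# Appendix

## A Optimization: proof of Theorem 1

We give the main argument first and prove its lemmas afterwards.

**Proof of Theorem 1.** (i) Choose $t$ and $\theta^0$ by Lemma 3, so that $D(t,\theta^0,X)\neq0$ with probability 1. Fix such data, and apply Lemma 4 to $F=D(t,\cdot,X)$.

(ii) Write $g^k=\nabla\mathcal L(\theta^k)$ and $\kappa=(4\rho+2)/\delta$, and define

$$V(\theta)=\|\theta-\theta^*\|^2+\kappa\,\mathcal L(\theta).$$

Then $V(\theta^0)=R^2$. Definition 2 requires $R>\|\theta^0-\theta^*\|$, so $\kappa>0$.

We show by induction that $V(\theta^k)\le R^2$ for all $k\le K$. Suppose this holds for some $k<K$. Since $g^k\ne0$ and $\mathcal L\ge0$, we have $\mathcal L(\theta^k)>0$. Hence $\theta^k$ lies in the open ball $B_{\theta^*}(R)$. As $\eta\le1$, Lemma 2 applies at $\theta^k$ with $\Lambda=\mathsf L$. Together with dissipativity, it gives

$$\begin{aligned}V(\theta^{k+1})-V(\theta^k)&=-2\eta\langle g^k,\theta^k-\theta^*\rangle+\eta^2\|g^k\|^2+\kappa\big(\mathcal L(\theta^{k+1})-\mathcal L(\theta^k)\big)\\&\le\big(2\rho\eta+\eta^2-(2\rho+1)\eta\big)\|g^k\|^2=\eta(\eta-1)\|g^k\|^2\le0 .\end{aligned}$$

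This completes the induction and shows that Lemma 2 applies at every $k<K$.

Iterating the second inequality of Lemma 2 gives (3). Summing the first gives

$$\sum_{k<K}\|g^k\|^2\le\frac{2\mathcal L(\theta^0)}{\delta\eta}.$$

If $\epsilon_{\mathcal L}>0$, each term exceeds $\epsilon_{\mathcal L}^2$, which bounds $K$ as claimed. If $\epsilon_{\mathcal L}=0$, then either $K<\infty$ and GD stays at the stationary point $\theta^K$, or $K=\infty$ and the convergent series forces $g^k\to0$. ∎

**Lemma 2 (One step).** *Let $g=\nabla\mathcal L(\theta)$, $\eta>0$ and $\theta^+=\theta-\eta g$. Suppose that $\Lambda\ge S(\dots,\|\theta_i\|+\eta\|g_i\|,\dots)$ and $\eta\Lambda\le2-\delta$. Then*

$$\mathcal L(\theta^+)\le\mathcal L(\theta)-\frac{\delta\eta}2\|g\|^2\qquad\text{and}\qquad\mathcal L(\theta^+)\le q\,\mathcal L(\theta),$$

*where $q=1-\eta\big(1-\frac{\eta\Lambda}2\big)\frac{2\mu(\theta)}N$. Moreover, $q\ge0$.*

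**Proof.** By (2), $\|\nabla^2\mathcal L\|\le\Lambda$ on the segment from $\theta$ to $\theta^+$. Taylor's formula gives

$$\mathcal L(\theta^+)\le\mathcal L(\theta)-\eta\Big(1-\frac{\eta\Lambda}2\Big)\|g\|^2,$$

and the first inequality follows. Let $e\in\mathbb R^{Nd}$ stack the residuals $f(\theta;x_i)-y_i$. Then $\mathcal L(\theta)=\|e\|^2/(2N)$ and $g=J^\top e/N$. Hence $\|g\|^2\ge2\mu(\theta)\mathcal L(\theta)/N$, which gives the second inequality.

If $\mathcal L(\theta)>0$, the second inequality forces $q\ge0$. If $\mathcal L(\theta)=0$, then $\nabla^2\mathcal L(\theta)=J^\top J/N$. In that case $\mu(\theta)\le\|J\|^2\le N\Lambda$, so $q\ge(1-\eta\Lambda)^2$. ∎

### A.1 Positivity of the frame bound

**Lemma 3 (Scale zero).** *For all but countably many $t$, the zero set of $D(t,\cdot,\cdot)$ in $\mathbb R^P\times\Omega^N$ is null. For such $t$ and almost every $\theta^0$, we have $D(t,\theta^0,X)\ne0$ with probability 1.*

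**Proof.** Let $W=\mathbb R^d$ if $\bar\ell\ge1$, and $W=U$ if $\bar\ell=0$. By Assumptions 2 and 4, $\det(AA^\top)$ is analytic and not identically zero on the connected open set $W^N\supseteq\Omega^N$. By Fact 1, each connected component $G$ of the open set $\Omega^N$ contains a point $X_G$ at which $A$ has rank $Nd$.

At $t=0$ the first $\bar\ell$ layers are the identity. So at $(0,\hat\theta,X_G)$ the columns of $A(X_G)$ are among those of $J$, and $D(0,\hat\theta,X_G)\ne0$. By Fact 1, the function $t\mapsto D(t,\hat\theta,X_G)$ has countably many zeros. Discard these values of $t$ for each of the countably many components $G$.

For any remaining $t$ and every $G$, the analytic function $D(t,\cdot,\cdot)$ is not identically zero on $\mathbb R^P\times G$. Its zero set is therefore null. The last claim follows from Fubini's theorem and Assumption 1. ∎

**Lemma 4 (Learning rate zero).** *Let $\mathcal L$ and $F$ be analytic on $\mathbb R^P$, with $F(\theta^0)\neq0$. For each $k$, the function $\eta\mapsto F(\theta^k(\eta))$ has finitely many zeros in every bounded interval. Hence, for all but countably many $\eta$, we have $F(\theta^k)\ne0$ for all $k$.*

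**Proof.** The recursion $\theta^{k+1}(\eta)=\theta^k(\eta)-\eta\nabla\mathcal L(\theta^k(\eta))$ shows that each $\theta^k(\eta)$ is analytic on $\mathbb R$, with $\theta^k(0)=\theta^0$. Thus $F(\theta^k(\eta))$ is analytic and is nonzero at $\eta=0$. Apply Fact 1 and take the union over $k$. ∎

### A.2 Polynomial smoothness of the loss

**Proof of Lemma 1.** Call a $C^2$ map between Euclidean spaces *moderate* if it and its first two derivatives are bounded by $C(1+\|z\|)^m$ for some $C>0$ and $m\in\mathbb N$. By the product and chain rules, sums, products, tuples and compositions of moderate maps are moderate.

The map $\tau$ is moderate, because its entries and their derivatives are polynomials in $u$ and in the bounded quantity $(\|u\|^2+\epsilon_\tau^2)^{-1/2}$. By Assumptions 2 and 3 and inequality (1), the maps $\varphi_1,\dots,\varphi_L$ and $\theta_0\mapsto\bar\varphi_0(\theta_0;x_i)$ are moderate.

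For fixed scale and data, $\mathcal L$ is built from these maps and from affine maps by the four operations above. So $\mathcal L$ is moderate, and (2) holds with $S(a_0,\dots,a_L)=C(1+a_0+\dots+a_L)^m$. ∎

This completes the proof of Theorem 1.

## B Additional results

### B.1 Proofs of the corollaries

**Proof of Corollary 1.** Lemma 2 applies with $\Lambda=\mathsf L_1$ at every point within distance $r$ of $\theta^0$. Suppose that $\theta^0,\dots,\theta^{k-1}$ are such points and that $k\le C/\eta$. By the Cauchy–Schwarz inequality and the first inequality of Lemma 2,

$$\|\theta^k-\theta^0\|^2\le k\eta^2\sum_{s<k}\|\nabla\mathcal L(\theta^s)\|^2\le\frac{2k\eta}{\delta}\mathcal L(\theta^0)\le r^2 .$$

By induction, Lemma 2 applies at every step up to $C/\eta$. Iterating its second inequality gives the claim. ∎

**Proof of Corollary 2.** Choose $0<r\le1$ so that the closed ball of radius $r$ about $x_i$ lies in $\Omega$. By compactness, $x\mapsto\nabla_\theta f(\theta;x)$ is Lipschitz on this ball, with a constant $M_0>0$ that is uniform over $\theta\in\Theta$.

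Take a unit vector $a\in\mathbb R^d$. Let $v\in\mathbb R^{Nd}$ have $a/\sqrt2$ in block $i$, $-a/\sqrt2$ in block $j$, and zeros elsewhere. Then

$$\mu(\theta)\le\|J^\top v\|^2\le\tfrac12\|\nabla_\theta f(\theta;x_i)-\nabla_\theta f(\theta;x_j)\|^2\le\tfrac12M_0^2h_{ij}^2 .\qquad∎$$

### B.2 Proof of Proposition 1

(a) Fix integers $k\ge0$ and $m\ge1$. Suppose that the event $\{\mu(\theta^k(\eta))=0\}$ had probability at least $1/m$ for an infinite sequence of distinct $\eta\in(0,1]$. By the reverse Fatou lemma, infinitely many of these events would occur together with probability at least $1/m$. This contradicts Lemma 4. So only finitely many $\eta$ have this property, and we take the union over $k$ and $m$.

(b) By Lemma 3 and Fubini's theorem, $F=D(t,\cdot,X)$ is not identically zero for almost every $X$. Let $\Psi(\theta)=\theta-\eta\nabla\mathcal L(\theta)$. Since $\Psi$ fixes $\theta^*$, the Jacobian of the iterate $\Psi^k$ at $\theta^*$ is $(I-\eta\nabla^2\mathcal L(\theta^*))^k$, which is invertible. By the inverse function theorem, the image of $\Psi^k$ contains a nonempty open set, and $F$ cannot vanish throughout such a set. So the analytic function $F\circ\Psi^k$ is not identically zero, and its zero set is null. Take the union over $k$.

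(c) Since $\|\tau\|\le1$, the map $\bar\varphi_\ell(\hat\theta_\ell;\cdot)$ is continuous and bounded. For any $z$, the map $u\mapsto z-\bar\varphi_\ell(\hat\theta_\ell;u)$ therefore sends a large closed ball about $z$ into itself. By Brouwer's theorem it has a fixed point, so every residual layer is surjective.

Hence the tuple in Assumption 4 is the hidden state of some $X\in\mathbb R^{Nd}$, and $D(1,\hat\theta,X)\ne0$. Now $D(1,\cdot,\cdot)$ is analytic on all of $\mathbb R^P\times\mathbb R^{Nd}$, so Fact 1 gives the conclusion of Lemma 3 for $t=1$. ∎

### B.3 Necessity of the stopping time

Take $N=d=L=\epsilon_\tau=1$, $\Omega=(1,2)$ and label $y=0$. Write $\theta_0=(a,b)$, and let $\theta_1$ be an unused weight. Define

$$w=\frac1{1+a^2},\qquad\sigma=\sqrt{b^2+w},\qquad\varphi_0=c\,\sigma,\qquad\varphi_1(\theta_1;u)=u .$$

Here $c\in[0.9,1.1]$ is arbitrary, so a small rescaling does not affect the example. With $z=x+c\sigma>1$, we have $f=\tau(z)$ and

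$$\mathcal L=\frac{z^2}{2(1+z^2)}\ge\frac14,\qquad\nabla_{\theta_0}\mathcal L=\frac\gamma\sigma\,(-aw^2,\ b),\qquad\gamma=\frac{cz}{(1+z^2)^2}\in(0,1].$$

**The hypotheses hold.** The function $\sigma$ is analytic. Its derivatives grow at most polynomially, because $1/\sigma\le\sqrt{1+a^2}$. Its gradient vanishes only at $a=b=0$, so the rank condition holds for almost every $\theta$, with $\dim\theta_0>Nd$. Also,

$$\langle\nabla\mathcal L(\theta),\theta\rangle\ge-a^2w^{3/2}\ge-1 .$$

Hence dissipativity holds on every ball about $\theta^*=0$, with $\epsilon_{\mathcal L}=1/200$ and $\rho=\epsilon_{\mathcal L}^{-2}$.

**The gradient exceeds $\epsilon_{\mathcal L}$ infinitely often.** Start with $a_0>0$ and $0<|b_0|\le1$, and let $0<\eta\le1$. The iteration is

$$a_{k+1}=a_k+\eta\gamma_k\frac{a_kw_k^2}{\sigma_k},\qquad b_{k+1}=b_k-\eta\gamma_k\frac{b_k}{\sigma_k}.$$

The term subtracted from $b_k$ has the sign of $b_k$ and size at most 1, so $|b_k|\le1$ for all $k$. Therefore $\sigma_k\le\sqrt2$, $1<z_k<4$ and $\gamma_k\ge1/100$.

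The sequence $a_k$ is increasing. If it were bounded, its increments would be bounded below by a positive constant. So $a_k\to\infty$ and $w_k\to0$.

By Lemma 4 with $F=b$, for all but countably many $\eta$ no $b_k$ is zero. Fix such an $\eta$, and suppose that $|b_k|\le\sigma_k/2$ for all large $k$. Then $\sigma_k^2\le\frac43w_k\to0$, so $b_k\to0$. But $\sigma_k\to0$ also gives $|b_{k+1}|\ge2|b_k|$ for all large $k$, a contradiction. Hence

$$\|\nabla\mathcal L(\theta^k)\|\ge\gamma_k|b_k|/\sigma_k>\epsilon_{\mathcal L}\qquad\text{for infinitely many }k.$$

**The product bound fails.** Here $\mu=\|\nabla_\theta f\|^2$. Since $|f|\le1$, $\|\nabla\sigma\|\le1$ and $\tau'(z)^2\le1/8$, we have $\|\nabla\mathcal L\|^2\le\mu\le1/2$.

Take any $\mathsf L>0$ with $\eta\mathsf L\le2-\delta$. The factors in (3), with either $\mu$ or $2\mu$, lie in $[0,1]$, and infinitely many of them are at most $1-\delta\eta\epsilon_{\mathcal L}^2/2$. Their product tends to zero, while $\mathcal L\ge1/4$. So, whichever polynomial $S$ is used, the bound fails at infinitely many $k$ with $\|\nabla\mathcal L(\theta^k)\|>\epsilon_{\mathcal L}$, for all but countably many admissible learning rates.
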